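\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Hh}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\prox}{\operatorname{prox}}

\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Every Contraction Is an Iterative Neural Network\\ with Bounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An iterative neural network in a Hilbert space converges to a unique fixed point if the product of the norms of its weights is less than one. We prove that the maps computed by such networks are precisely the contractions. More exactly, every $L$-Lipschitz map between Hilbert spaces is equal to an $n$-layer network with proximal activation operators whose product of norms is at most $L/\cos^n(\pi/2n)$, and this constant is optimal for every $n\ge2$. We then prove an exact representation theorem for ordinary neurons. Every piecewise linear map from $\R^d$ to $\R^m$ is equal, on the whole space, to a network of ReLU and linear neurons of width at most $4d+m+6$ whose product of norms is arbitrarily close to the Lipschitz constant of the map. Thus any ReLU network can be rewritten, without changing any of its values, so that the layerwise norm bound becomes as tight as desired.
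\end{abstract}

\section{Introduction}
Neural networks are now routinely run inside iterative schemes, and one would like to read from the weights whether such a scheme converges. Working in the Hilbert space model of Combettes and Pesquet \cite{CP1}, Piotrowski and Rykaczewski \cite{PR} showed that a network with weights $W_1,\dots,W_n$ converges to its unique fixed point whenever $\theta:=\prod_i\|W_i\|<1$. They describe this condition as mild, whereas much of the literature treats it as a serious restriction. The number $\theta$ can exceed the Lipschitz constant by any factor, which motivated finer certificates \cite{CP2,Faz}. ReLU networks with $\theta\le1$ cannot compute the absolute value \cite{Anil,Neu}, and with the $\infty$-norm in place of the spectral norm they cannot even approximate all nonexpansive functions \cite{Hus,Neu}. For the spectral norm, Goujon \cite{Gou} and Murari, Furuya and Sch\"onlieb \cite{MFS} recently proved that such networks are dense among nonexpansive maps, and limitations due to depth are studied in \cite{Depth}. The density theorems are the closest results to ours. They concern finite-dimensional spaces, and they replace the given map by a nearby one on a compact set. They do not tell us which maps actually satisfy the condition of \cite{PR}.

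In this paper, we answer that question. In the model of \cite{CP1,PR}, every Lipschitz map $f$ is exactly an $n$-layer network with
\[
  \theta\le\Lip(f)\big/\cos^n(\pi/2n),
\]
and the constant cannot be improved in any nonzero Hilbert space (Theorems \ref{t1} and \ref{t2}). Hence the networks covered by \cite{PR} are all the contractions. Our main result, Theorem \ref{t3}, obtains the same conclusion with finitely many scalar neurons. For every piecewise linear $f\colon\R^d\to\R^m$,
\begin{equation}\label{main}
  \Lip(f)=\inf\Big\{\prod_i\|W_i\|\ \Big|\ W_1,\dots,W_n\text{ are the weights of a ReLU network equal to }f\Big\},
\end{equation}
even if the width is restricted to $4d+m+6$. Linear neurons are allowed in \eqref{main}, and on bounded sets they can be dispensed with. This does not follow from density, because a uniformly small error need not be removable at a small cost in $\theta$. Finally, we return to the discussion of Hopfield networks in \cite{PR}.

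Several ingredients come from earlier work. Both constructions rotate the graph of the map in small steps, as in the leapfrog lemma used for the Kneser--Poulsen problem \cite{BeCo}. Turning a vector by many projections at little loss is a classical device, used in \cite{MFS} to approximate $|x|$. The case $n=2$ of Theorem \ref{t1} is in essence the formula of \cite{ALM} for Kirszbraun's theorem. The proof of Theorem \ref{t2} adapts the argument behind the secant condition \cite{Son}. Theorem \ref{t3} relies on the folding theorem of Zalgaller and Krat, and on the narrow networks of Hanin \cite{Han}.

\section{Preliminaries}
\subsection{Functions in Hilbert spaces}
All Hilbert spaces are real, and $\R^d$ carries the Euclidean norm. We write $\oplus$ for the Hilbert direct sum, $I$ for the identity, and $\|W\|$ for the operator norm. The least Lipschitz constant of a map $f$ is denoted by $\Lip(f)$. The map is \emph{nonexpansive} if $\Lip(f)\le1$, and a \emph{contraction} if $\Lip(f)<1$. The ReLU function is $t_+:=\max\{t,0\}$.

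\subsection{Convex analysis}
Let $\Gamma_0(\Hh)$ be the class of proper lower semicontinuous convex functions $\phi\colon\Hh\to(-\infty,+\infty]$. We write $\partial\phi$ for the subdifferential, and $\prox_\phi(z)$ for the minimizer of $\phi+\frac12\|\cdot-z\|^2$. As in \cite{CP1}, the class $\mathcal A(\Hh)$ consists of the operators $\prox_\phi$ for which $\phi\in\Gamma_0(\Hh)$ attains its minimum at $0$.

\begin{fact}\label{f1}
\cite[Propositions 16.44 and 12.28, Corollary 8.39, Theorem 18.3]{BC}
Let $\phi\in\Gamma_0(\Hh)$ and $\sigma=\prox_\phi$.
\begin{enumerate}
\item[(a)] $\sigma(z)=y$ if and only if $z-y\in\partial\phi(y)$.
\item[(b)] $\|\sigma(z)-\sigma(z')\|^2\le\langle\sigma(z)-\sigma(z'),z-z'\rangle$ for all $z,z'$. In particular, $\sigma$ is nonexpansive.
\item[(c)] If $\phi$ is finite on an open set $U$, then $\partial\phi(y)$ is a singleton for all $y$ in a dense subset of $U$.
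\end{enumerate}
\end{fact}

\subsection{Piecewise linear maps}
A map $f\colon\R^d\to\R^m$ is \emph{piecewise linear} if it is continuous, and affine on each of finitely many convex polyhedra covering $\R^d$. Every finite network built from affine maps, ReLU, max-pooling, sorting and skip connections computes such a map. We use the standard fact that a scalar piecewise linear function is a difference of two maxima of finitely many affine functions; see, e.g., \cite{Han}.

The next result is due to Zalgaller \cite{Zal} for $D\le4$ and to Krat \cite{Krat} in general; see also \cite{Pet,PY}.

\begin{fact}\label{f2}
Let $P$ be a finite simplicial complex of dimension $D$. Suppose that each simplex carries a nondegenerate Euclidean metric, and that these metrics agree on common faces. Then there are a finite simplicial subdivision of $P$ and a continuous map $u\colon P\to\R^D$ which is affine and distance preserving on each simplex of the subdivision.
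\end{fact}

\section{Setting}
\begin{definition}\label{d1}
Let $\Hh_0,\dots,\Hh_n$ be Hilbert spaces. An \emph{$n$-layer network} is a composition
\[
  g=g_n\circ\dots\circ g_1,\qquad g_i(x)=\sigma_i(W_ix+b_i),
\]
where $W_i\colon\Hh_{i-1}\to\Hh_i$ is bounded and linear, $b_i\in\Hh_i$, and $\sigma_i\in\mathcal A(\Hh_i)$. We put $\theta:=\prod_{i=1}^n\|W_i\|$.
\end{definition}

\noindent By Fact \ref{f1}(b), $\Lip(g)\le\theta$. The number $\theta$ depends on the representation of $g$, and we are free to choose the hidden spaces $\Hh_1,\dots,\Hh_{n-1}$. For $\Hh_n=\Hh_0$, the convergence result of \cite{PR} assumes $\theta<1$, and its bound on the fixed point assumes $\max_i\|W_i\|<1$.

\begin{remark}\label{r1}
For $c>0$, the operator $c\prox_\phi(\cdot/c)$ is the proximal operator of $c^2\phi(\cdot/c)$. For $i<n$ we may therefore replace $(W_i,b_i,\sigma_i,W_{i+1})$ by $(cW_i,\,cb_i,\,c\sigma_i(\cdot/c),\,W_{i+1}/c)$ without changing $g$ or $\theta$. If $\theta>0$, all the norms $\|W_i\|$ can be made equal to $\theta^{1/n}$ in this way. If $\theta=0$, then $g$ is constant and all weights can be taken to be zero.
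\end{remark}

\begin{definition}
A \emph{ReLU network} is a network in which $\Hh_i=\R^{d_i}$, $\sigma_n=I$, and each other $\sigma_i$ applies ReLU to at most one coordinate and leaves the remaining ones unchanged. Its \emph{width} is $\max_i d_i$. It is \emph{normalized} if $\|W_i\|\le1$ for all $i$.
\end{definition}

\begin{remark}\label{r2}
Normalized ReLU networks are closed under composition. If $G$ is normalized of width $w$, then $(x,y)\mapsto(G(x),y)$, $y\in\R^k$, is normalized of width $w+k$. The projection onto a half-space of $\R^w$ is normalized of width $w$, since it is a ReLU in suitable orthonormal coordinates. Finally, the rescaling in Remark \ref{r1} does not change ReLU. So if $G$ is a ReLU network with $\theta\le\Lambda$ and $0<c\le1/\Lambda$, then $cG$ is a normalized ReLU network of the same width.
\end{remark}

Let us introduce the rotation used in both constructions. For a map $F$ and $t\in[0,\pi/2]$, put
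\begin{equation}\label{gamma}
  \gamma_t(x):=\big(\cos t\cdot x,\ \sin t\cdot F(x)\big),\qquad
  \nu_t(x):=\big(-\sin t\cdot x,\ \cos t\cdot F(x)\big).
\end{equation}
Thus $\gamma_0(x)=(x,0)$ and $\gamma_{\pi/2}(x)=(0,F(x))$. Direct computation gives
\begin{align}
  \gamma_t(x)\pm\tan\alpha\cdot\nu_t(x)&=\gamma_{t\pm\alpha}(x)/\cos\alpha,\label{rot}\\
  \langle\nu_t(x'),\gamma_t(x)\rangle&=\sin t\cos t\,\big(\langle F(x'),F(x)\rangle-\langle x',x\rangle\big).\label{inner}
\end{align}
For $n\ge2$ we denote
\[
  \kappa_n:=\cos^{-n}\Big(\frac{\pi}{2n}\Big),\qquad\text{so that}\qquad
  \kappa_2=2,\qquad \kappa_n=1+\frac{\pi^2}{8n}+O(n^{-2}).
\]

\section{Results}
The first theorem shows that every Lipschitz map is a network, at a cost which depends only on the number of layers.

\begin{theorem}\label{t1}
Let $\mathcal X,\mathcal Y$ be Hilbert spaces, let $\varnothing\ne\Omega\subset\mathcal X$, and let $f\colon\Omega\to\mathcal Y$ be $L$-Lipschitz, $L>0$. For every $n\ge2$ there is an $n$-layer network which equals $f$ on $\Omega$ and has $\theta\le\kappa_nL$. Its hidden spaces are $\mathcal X\oplus\mathcal Y$, and $\sigma_n=I$.
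\end{theorem}

\begin{proof}
Translations of the input and output can be absorbed in $b_1$ and $b_n$, and the factor $L$ in $W_n$. We may therefore assume that $0\in\Omega$, $f(0)=0$ and $L=1$. Use \eqref{gamma} with $F=f$, and put $Q(x):=\|x\|^2-\|f(x)\|^2$. For $z\in\mathcal X\oplus\mathcal Y$ define
\begin{equation}\label{psi}
  \psi_t(z):=\sup_{x'\in\Omega}\Big(-\langle\nu_t(x'),z\rangle-\tfrac12\sin t\cos t\;Q(x')\Big).
\end{equation}
This function is convex and lower semicontinuous. By \eqref{inner}, at $z=\gamma_t(x)$ with $x\in\Omega$ the expression under the supremum equals
\[
  \tfrac12\sin t\cos t\,\Big(Q(x)-\|x-x'\|^2+\|f(x)-f(x')\|^2\Big).
\]
Since $f$ is nonexpansive, this is largest at $x'=x$. Hence $\psi_t\in\Gamma_0(\mathcal X\oplus\mathcal Y)$, and the affine minorant in \eqref{psi} indexed by $x$ touches $\psi_t$ at $\gamma_t(x)$. This means that
\begin{equation}\label{sub}
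  -\nu_t(x)\in\partial\psi_t(\gamma_t(x)),\qquad x\in\Omega.
\end{equation}
Taking $x=0$ shows that $\psi_t$ attains its minimum at $0$.

Let $\alpha:=\pi/(2n)$, and for $1\le i\le n-1$ let $\sigma_i$ be the proximal operator of $\tan\alpha\cdot\psi_{i\alpha}$. Then $\sigma_i\in\mathcal A(\mathcal X\oplus\mathcal Y)$. From \eqref{rot}, \eqref{sub} and Fact \ref{f1}(a),
\[
  \sigma_i\big(\gamma_{(i-1)\alpha}(x)/\cos\alpha\big)=\gamma_{i\alpha}(x).
\]
Take zero biases and
\[
  W_1x:=\frac{(x,0)}{\cos\alpha},\qquad W_i:=\frac{I}{\cos\alpha}\quad(1<i<n),\qquad W_n(x,y):=\frac{y}{\cos\alpha}.
\]
The output of layer $n-1$ is $\gamma_{(n-1)\alpha}(x)=(\sin\alpha\cdot x,\ \cos\alpha\cdot f(x))$, which $W_n$ maps to $f(x)$. Each weight has norm at most $1/\cos\alpha$.
\end{proof}

The next theorem shows that no choice of hidden spaces or activation operators does better.

\begin{theorem}\label{t2}
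Let $\Hh_n=\Hh_0$, let $e\in\Hh_0$ be a unit vector, and let $Rx:=x-2\langle e,x\rangle e$. Define the nonexpansive map $f$ by $f(x):=x$ if $\langle e,x\rangle\ge0$, and $f(x):=Rx$ otherwise. Every $n$-layer network equal to $f$, $n\ge2$, has $\theta\ge\kappa_n$.
\end{theorem}

\begin{proof}
Put $G_0:=I$, $G_i:=g_i\circ\dots\circ g_1$ and $h:=W_nG_{n-1}+b_n$. Then $f=\sigma_n\circ h$, where $\sigma_n=\prox_\phi$. Every point of $U:=\{y\mid\langle e,y\rangle>0\}$ is a value of $\sigma_n$, so $\phi$ is finite on $U$. By Fact \ref{f1}(a) and (c), the points with exactly one preimage under $\sigma_n$ are dense in $U$. Choose two distinct such points $y,y'\in U$. Their difference $v:=y-y'$ can be taken as close to $e$ as we wish.

Since $f(Ry)=f(y)=y$, we have $h(Ry)=h(y)$, and likewise $h(Ry')=h(y')$. Moreover, $w:=h(y)-h(y')$ satisfies $\|w\|\ge\|v\|$, because $\sigma_n$ is nonexpansive. For $0\le i\le n-1$ put
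\[
  u_i:=G_i(y)-G_i(y'),\qquad u_i':=G_i(Ry')-G_i(Ry),\qquad
  p_i:=\frac{u_i+u_i'}2,\qquad q_i:=\frac{u_i-u_i'}2 .
\]
Then
\begin{equation}\label{ends}
  p_0=\langle e,v\rangle e,\qquad q_0=v-p_0,\qquad W_nq_{n-1}=w .
\end{equation}
Write $(\|p_i\|,\|q_i\|)=r_i(\cos t_i,\sin t_i)$ with $r_i\ge0$ and $t_i\in[0,\pi/2]$. Applying Fact \ref{f1}(b) to both pairs of inputs, we get for $1\le i\le n-1$
\begin{align*}
  r_i^2=\tfrac12\big(\|u_i\|^2+\|u_i'\|^2\big)
  &\le\tfrac12\big(\langle u_i,W_iu_{i-1}\rangle+\langle u_i',W_iu_{i-1}'\rangle\big)\\
  &=\langle p_i,W_ip_{i-1}\rangle+\langle q_i,W_iq_{i-1}\rangle
  \le\|W_i\|\,r_ir_{i-1}\cos(t_i-t_{i-1}).
\end{align*}
Thus $r_i\le\|W_i\|r_{i-1}\cos(t_i-t_{i-1})$. Set $t_n:=\pi/2$. By \eqref{ends}, $r_0=\|v\|$ and $\|w\|\le\|W_n\|r_{n-1}\cos(t_n-t_{n-1})$. Therefore
\[
  1\le\frac{\|w\|}{\|v\|}\le\theta\prod_{i=1}^n\cos(t_i-t_{i-1})\le\theta\cos^n\Big(\frac{\pi/2-t_0}{n}\Big).
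\]
The last step uses the arithmetic--geometric mean inequality and the concavity of the cosine on $[-\pi/2,\pi/2]$. As $v\to e$, \eqref{ends} gives $t_0\to0$, and the claim follows.
\end{proof}

\begin{corollary}\label{c1}
Let $\Hh_0\ne\{0\}$. For a map $g\colon\Hh_0\to\Hh_0$ the following are equivalent:
\begin{enumerate}
\item[(a)] $g$ is a contraction;
\item[(b)] $g$ is a network with $\prod_i\|W_i\|<1$;
\item[(c)] $g$ is a network with $\max_i\|W_i\|<1$.
\end{enumerate}
For $0<L<1$ and $n\ge2$, all $L$-Lipschitz maps of $\Hh_0$ satisfy (b) with $n$ layers if and only if $L<\cos^n(\pi/2n)$.
\end{corollary}

\begin{proof}
The equivalences follow from $\Lip(g)\le\theta$, Theorem \ref{t1} with $\kappa_n\to1$, and Remark \ref{r1}. In the last claim, sufficiency is Theorem \ref{t1}. For necessity, take $f$ from Theorem \ref{t2} and an $n$-layer network equal to $Lf$ with $\theta<1$. Dividing $W_1$ by $L$ gives a network equal to $f$, so $\kappa_n\le\theta/L<1/L$.
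\end{proof}

In Theorem \ref{t1} the activation operators depend on $f$. On compact sets they can be fixed in advance, together with the weights.

\begin{corollary}\label{c2}
Let $\mathcal X,\mathcal Y$ be separable, let $\Omega\subset\mathcal X$ be nonempty and compact, and let $n\ge2$ and $\varepsilon>0$. There is one $n$-layer network with separable hidden spaces and $\theta\le(1+\varepsilon)\kappa_n$ which can be made equal on $\Omega$ to any nonexpansive $f\colon\Omega\to\mathcal Y$ by a choice of $b_1$ and $b_n$.
\end{corollary}

\begin{proof}
Fix $x_0\in\Omega$. As $b_n$ is free, it suffices to treat the nonexpansive maps with $f(x_0)=0$. In the supremum norm they form a separable set of diameter at most some $\delta>0$. Let $(f_j)$ be dense in this set, and let $j_k(f)$ be the least $j$ with $\|f-f_j\|_\infty\le2^{-k}\delta$. For an orthonormal family $(e_{k,j})$ in $\ell^2$ put
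\[
  c(f):=\delta\sum_{k\ge0}2^{2-k}e_{k,j_k(f)} .
\]
If $f\ne f'$, choose $k$ with $2^{1-k}\delta<\|f-f'\|_\infty\le2^{2-k}\delta$. Then $j_k(f)\ne j_k(f')$, so $\|c(f)-c(f')\|\ge\|f-f'\|_\infty$. Consequently, $(x,c(f)/\varepsilon)\mapsto f(x)$ is a well-defined $(1+\varepsilon)$-Lipschitz map on a subset of $\mathcal X\oplus\ell^2$. Apply Theorem \ref{t1} to it, and absorb the second argument in $b_1$.
\end{proof}

The activation operators used so far do not act coordinatewise. We now show that piecewise linear maps need nothing beyond ReLU, which proves \eqref{main}.

\begin{theorem}\label{t3}
Let $f\colon\R^d\to\R^m$ be piecewise linear and let $L>\Lip(f)$. There is a ReLU network of width at most $4d+m+6$ which equals $f$ on all of $\R^d$ and has $\theta\le L$. In particular, the ReLU networks with $\theta<1$ compute precisely the piecewise linear contractions.
\end{theorem}

\begin{proof}
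It suffices to show that if $\Lip(f)<1$, then for each $\varepsilon>0$ there is such a network with $\theta\le1+\varepsilon$. Indeed, this can then be applied to $f/L'$ with $\Lip(f)<L'<L$.

We first complete $f$ to a piecewise isometry, and then rotate the graph of that isometry in $K$ rounds of projections onto half-spaces. Each projection is steered by an auxiliary signal of size $O(1/K)$. The costs of these signals add in squares, so their total tends to zero.

\emph{Step 1: a homogeneous map.} Let $f(x)=A_jx+c_j$ on convex polyhedra $P_j$ with nonempty interiors which cover $\R^d$. Then $\|A_j\|\le\Lip(f)<1$. For $M>0$ define
\[
  h(x,s):=\frac{|s|}{M}\,f\Big(\frac{Mx}{|s|}\Big),\qquad x\in\R^d,\ s\ne0 .
\]
On the cone where $\pm s>0$ and $Mx/|s|\in P_j$, we have $h(x,s)=A_jx\pm sc_j/M$. Fix $M$ so large that all these linear maps have norm less than $1$. Then $h$ is a contraction on each open half-space $\pm s>0$, and it is even in $s$. It therefore extends to a positively homogeneous piecewise linear contraction $h\colon\R^D\to\R^m$, where $D:=d+1$.

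Since $f(x)=h(x,M)$ and the constant input $M$ can be absorbed in $b_1$, it is enough to represent $h$. From now on, $x$ denotes a point of $\R^D$.

\emph{Step 2: an isometric completion.} Triangulate $[-1,1]^D$ so that $h$ is linear on each simplex. On each simplex the expression
\[
  \|x-x'\|^2-\|h(x)-h(x')\|^2
\]
is a positive definite quadratic form in $x-x'$. It is thus the square of a nondegenerate Euclidean metric, and these metrics agree on common faces. Let $u$ be the map into $\R^D$ given by Fact \ref{f2}. After a further subdivision and a translation of $u$, the origin is a vertex and $u(0)=0$.

The simplices containing the origin generate finitely many simplicial cones, which cover $\R^D$ and meet along common faces. Keep $u$ on these simplices, and extend it to the cones by positive homogeneity. Then
\[
  F:=(h,u)\colon\R^D\to\R^{m+D}
\]
is continuous, and it is linear and distance preserving on each cone. In particular, $\|F(x)\|=\|x\|$. Cutting a segment at the boundaries of the cones shows that $F$ is nonexpansive. Expanding $\|F(x)-F(x')\|^2\le\|x-x'\|^2$, we obtain
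\begin{equation}\label{gain}
  \langle F(x'),F(x)\rangle\ge\langle x',x\rangle,\quad\text{with equality if $x$ and $x'$ lie in a common cone.}
\end{equation}

Let $v_1,\dots,v_N$ be the unit vectors generating the edges of the cones. Write each $x$ as a nonnegative combination of the generators of a cone containing it, and give the other $v_j$ the coefficient $0$. This defines positively homogeneous piecewise linear functions $\lambda_j\ge0$ such that
\[
  x=\sum_{j=1}^N\lambda_j(x)v_j,\qquad F(x)=\sum_{j=1}^N\lambda_j(x)F(v_j).
\]
If $\lambda_j(x)>0$, then $x$ and $v_j$ lie in a common cone. Now use \eqref{gamma} with this $F$. The vectors $\nu_t(v_j)$ have norm one. By the last display, \eqref{inner} and \eqref{gain}, for $t\in[0,\pi/2]$,
\begin{equation}\label{comp}
  \nu_t(x)=\sum_{j=1}^N\lambda_j(x)\nu_t(v_j),\qquad
  \langle\nu_t(v_j),\gamma_t(x)\rangle\ge0,\qquad
  \lambda_j(x)\,\langle\nu_t(v_j),\gamma_t(x)\rangle=0 .
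\end{equation}

\emph{Step 3: the rotation as a sequence of projections.} Let $K\ge2$ be so large that $\kappa_K\le2$. Put $\alpha:=\pi/(2K)$, $\tau:=\tan\alpha$ and $r_k:=\cos^{-k}\alpha$, so that $1\le r_k\le2$ for $0\le k\le K$. For $0\le k<K$ let $e_{k,j}:=\nu_{k\alpha}(v_j)$, and define the states and signals
\begin{align*}
  z_{k,j}(x)&:=r_k\Big(\gamma_{k\alpha}(x)+\tau\sum_{i\le j}\lambda_i(x)e_{k,i}\Big)\in\R^{2D+m},&&0\le j\le N,\\
  s_{k,j}(x)&:=r_k\tau\Big(2\lambda_j(x)+\sum_{i<j}\langle e_{k,i},e_{k,j}\rangle\lambda_i(x)\Big)\in\R,&&1\le j\le N .
\end{align*}
By \eqref{rot} and the first relation in \eqref{comp}, $z_{k,N}=r_{k+1}\gamma_{(k+1)\alpha}$. Each round therefore ends where the next one begins, and
\begin{equation}\label{firstlast}
  z_{0,0}(x)=(x,0),\qquad z_{K-1,N}(x)=r_K\,(0,F(x)).
\end{equation}
Moreover,
\[
  s_{k,j}(x)-\langle e_{k,j},z_{k,j-1}(x)\rangle=2r_k\tau\lambda_j(x)-r_k\langle e_{k,j},\gamma_{k\alpha}(x)\rangle .
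\]
By \eqref{comp}, the right-hand side is a difference of two nonnegative numbers, at least one of which is zero. Its positive part is therefore $2r_k\tau\lambda_j(x)$. Hence, for every $x$,
\begin{equation}\label{step}
  z_{k,j}(x)=T_{k,j}\big(s_{k,j}(x),z_{k,j-1}(x)\big),\qquad
  T_{k,j}(s,z):=z+\tfrac12\big(s-\langle e_{k,j},z\rangle\big)_+\,e_{k,j}.
\end{equation}
Since $\|e_{k,j}\|=1$, the map $T_{k,j}$ is the projection onto the half-space $\{(s,z)\mid s\le\langle e_{k,j},z\rangle\}$, followed by deletion of the coordinate $s$. By Remark \ref{r2}, it is a normalized ReLU network.

\emph{Step 4: the signals.} We claim that there is $\Lambda>0$, independent of $K$, such that every function $\sum_ic_i\lambda_i$ with $|c_i|\le2$ is a ReLU network of width $D+2$ with $\theta\le\Lambda$.

Write each $\lambda_i$ as a difference of two maxima of affine functions. As in \cite{Han}, keep $x$ together with two scalars, a running maximum $\mu$ and a running sum. To compute one of the maxima, set $\mu$ equal to its first affine function. Then, for each further affine function $a$, replace $\mu$ by $a(x)+(\mu-a(x))_+$. When the maximum is complete, add $\pm c_i\mu$ to the running sum. The number of layers does not depend on the $c_i$, and the weights are bounded uniformly for $|c_i|\le2$. This proves the claim.

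Put $\beta:=2\tau\Lambda$. By positive homogeneity,
\[
  s_{k,j}(x)=\frac{r_k\tau}{\beta}\sum_ic_i\lambda_i(\beta x)\qquad\text{with }|c_i|\le2\text{ and }\frac{r_k\tau}{\beta}\le\frac1\Lambda .
\]
By Remark \ref{r2}, a normalized ReLU network of width $D+2$ maps $\beta x$ to $s_{k,j}(x)$.

\emph{Step 5: the network.} We perform the $KN$ updates \eqref{step} in order. Suppose that $p\ge1$ updates remain, the next one has index $(k,j)$, and the current layer holds $(\sqrt p\,\beta x,\ z_{k,j-1}(x))$. Apply successively
\begin{align*}
  \big(\sqrt p\,\beta x,\ z_{k,j-1}(x)\big)
  &\mapsto\big(\sqrt{p-1}\,\beta x,\ \beta x,\ z_{k,j-1}(x)\big)\\
  &\mapsto\big(\sqrt{p-1}\,\beta x,\ s_{k,j}(x),\ z_{k,j-1}(x)\big)
  \mapsto\big(\sqrt{p-1}\,\beta x,\ z_{k,j}(x)\big).
\end{align*}
The first map is a linear isometry. The second and third are normalized ReLU networks, by Steps 4 and 3 and Remark \ref{r2}. The width is at most
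\[
  D+(D+2)+(2D+m)=4d+m+6 .
\]
By \eqref{firstlast}, the process can be started with the linear layer $x\mapsto(\sqrt{KN}\,\beta x,\ (x,0))$, and $h(x)$ is read from the final state by a linear map of norm $1/r_K\le1$. Only the first weight has norm greater than one. We have obtained a ReLU network equal to $h$ with
\[
  \theta\le\sqrt{1+KN\beta^2}=\Big(1+4N\Lambda^2K\tan^2\frac{\pi}{2K}\Big)^{1/2}.
\]
Since $N$ and $\Lambda$ do not depend on $K$, this bound tends to $1$ as $K\to\infty$.
\end{proof}

On bounded sets the linear neurons can be removed, and any piecewise linear nonlinearity will serve, for instance leaky ReLU, saturation or soft thresholding. In the next statement we also allow activation functions which are not monotone.

\begin{corollary}\label{c3}
Let $\rho\colon\R\to\R$ be piecewise linear and not affine, with $\Lip(\rho)=1$. Let $f$ and $L$ be as in Theorem \ref{t3}, and let $\Omega\subset\R^d$ be bounded. There is a network of width at most $4d+m+7$, with $\rho$ at every hidden neuron and an affine last layer, which equals $f$ on $\Omega$ and has $\theta\le L$.
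\end{corollary}

\begin{proof}
Some breakpoint $t_0$ of $\rho$ is adjacent to a piece of slope $\pm1$. For suitable signs, some $\eta>0$ and some $a\in[-1,1)$, the function $\rho_0(t):=\pm(\rho(t_0\pm t)-\rho(t_0))$ therefore coincides on $[-2\eta,2\eta]$ with $\ell_a(t):=t_+-a(-t)_+$.

We have $t_+=(\ell_a(t)-at)/(1-a)$. Passing through the pair $(\ell_a(t),\sqrt{|a|}\,t)$ realizes this formula with one extra linear neuron and product of norms $(1+|a|)/(1-a)$. This equals $1$ if $a\le0$. If $a>0$, it can be made arbitrarily close to $1$ by using the $k$-fold iterate of $\ell_a$, which is $\ell_{a^k}$. Start from a network given by Theorem \ref{t3} with $\theta<L$, and replace each of its finitely many ReLUs in this way. We get a network of linear neurons and neurons $\ell_a$, of width at most $4d+m+7$, with $\theta\le L$.

For inputs in $\Omega$, all arguments $t$ of these neurons are bounded. For large $M$ we thus have $\ell_a(t)=M\rho_0(t/M)$ and $t=M\big(\rho_0(\eta+t/M)-\eta\big)$. The signs and shifts are absorbed in the weights and biases without changing any norm, and the factors $1/M$ and $M$ cancel in $\theta$.
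\end{proof}

\begin{remark}
Linear neurons cannot be avoided on the whole space. If the first layer consists of ReLUs only, then $\|g_1(x)-g_1(-x)\|\le\|W_1\|\,\|x\|+2\|b_1\|$. A function on $\R$ with slope $1$ outside a bounded interval then requires $\theta\ge2$. On the other hand, the MaxMin activation of \cite{Anil}, which sorts pairs of coordinates, leaves $(t/\sqrt2,t/\sqrt2)$ unchanged and extracts $t_+$ from $(t,0)$. Hence Theorem \ref{t3} holds on all of $\R^d$ for MaxMin networks, with twice the width.
\end{remark}

\begin{remark}
By \eqref{main}, any certificate lying between $\Lip(g)$ and $\theta$, such as those of \cite{CP2}, can be made arbitrarily tight by changing only the representation of a ReLU network. The infimum in \eqref{main} need not be attained. By Theorem \ref{t2}, computing $|x|$ with $\theta\le1+\varepsilon$ requires at least $(1-o(1))\pi^2/(8\varepsilon)$ layers. We claim no bound on the depth in Theorem \ref{t3} in terms of the size of the original network.
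\end{remark}

It was observed in \cite{PR} that the condition $\theta<1$ excludes Hopfield networks, which need many fixed points, and a more general model was called for. The last remark shows that only the condition has to change.

\begin{remark}
Let $\Hh_n=\Hh_0\ne\{0\}$. If $\theta<1$, the fixed point set of a network is a singleton \cite{PR}. If $\theta\le1$, it is closed and convex, and every nonempty closed convex set occurs, as the fixed point set of the projection onto it. If $\theta\le1+\varepsilon$ is allowed, for any $\varepsilon>0$, then every nonempty closed set $C$ occurs. To see this, apply Theorem \ref{t1} to $x\mapsto x+\eta\operatorname{dist}(x,C)\,e$, where $\|e\|=1$ and $0<\eta<\varepsilon$.

Now consider a Hopfield network $x'=-Dx+W\sigma(x)+b$ with nonexpansive $\sigma$. The fixed points of its Euler step $x\mapsto x+\eta(-Dx+W\sigma(x)+b)$ are exactly its equilibria, and the step has Lipschitz constant at most $1+\eta(\|D\|+\|W\|)$. For small $\eta>0$ it is therefore a network in the sense of Definition \ref{d1} with $\theta\le1+\varepsilon$. In finite dimension, with $\sigma$ piecewise linear, it is a ReLU network satisfying the same bound.
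\end{remark}

\end{document}
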